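# Large Deviations of Particle Filters with Butterfly Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Butterfly resampling replaces the global interaction in a particle filter by $\log_2 m$ rounds of pairwise interactions between $m$ processing elements, each holding $M$ particles. The typical error of the resulting filter has been studied before. We ask how likely the filter is to be wrong by a fixed amount.

For fixed $M$, a fixed time horizon, and likelihoods bounded above and away from zero, we prove a large deviation principle as $m\to\infty$ for the estimates of finitely many bounded test functions. The speed is $m(M+1)/\log_2 m$, and the relative entropy of Sanov's theorem is replaced by half the squared Fisher–Rao distance. Over several time steps the rate is the value of a control problem. It is given by a sum of one-step costs if the processing elements are randomly relabelled between steps, but without relabelling it can be smaller by an arbitrarily large factor. For the basic island version of the algorithm, a gross error has probability at least $\exp\{-(\pi^2+o(1))m/\log_2m\}$, however large the fixed value of $M$.

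## 1 Introduction

A particle filter distributed over $m$ processing elements (PEs) has to communicate whenever it resamples. Heine, Whiteley and Cemgil (2018) organise this communication as a butterfly of $S=\log_2m$ stages, with one partner per PE at each stage. They study two filters. The first resamples individual particles at each stage. The second, the augmented island resampling particle filter (AIRPF), resamples the entire contents of a PE.

Their analysis bounds moments of the error. In this paper we determine the exponential rate of the probability that the error exceeds a fixed level. Throughout, the number $M$ of particles per PE and the time horizon are fixed, $m\to\infty$, and the likelihoods are bounded above and away from zero. The findings are as follows.

**(a)** The first filter satisfies a large deviation principle (LDP) with speed $m(M+1)/S$ and a rate function that does not depend on $M$. For example, let a set have posterior probability $p\in(0,1)$ at time zero. Its estimated probability $z$ then has rate
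$$2\left(\arcsin\sqrt z-\arcsin\sqrt p\right)^2 .$$
Unlike relative entropy, this stays bounded as $p\to0$.

**(b)** Over several steps one might expect the one-step costs to add up. We show that they do near the exact filter when the state space is finite and the filter has full support. In general they do not: it can be much cheaper to give a few PEs a large weight at one step and then corrupt only those PEs at the next. Random relabelling of the PEs removes this effect.

**(c)** The failure exponent of the first filter is proportional to $M+1$, whereas that of AIRPF is bounded in $M$.

### 1.1 Particle filters and their large deviations

Let $\mathbb X$ be a measurable space, $\pi_0$ an initial distribution, $(f_n)_{n\ge1}$ Markov kernels and $(g_n)_{n\geq 0}$ the likelihoods of a fixed observation sequence. With $f_0(\xi,\cdot):=\pi_0$, define
$$Q_n(\xi,d\xi'):=f_n(\xi,d\xi')g_n(\xi'),\qquad \Psi_n(\mu):=\frac{\mu Q_n}{\mu Q_n(\mathbb X)} .$$
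The filtering distributions are $\widehat\pi_n=\Psi_n(\widehat\pi_{n-1})$, where $\widehat\pi_{-1}:=\pi_0$.

For the bootstrap filter with $N$ particles, Del Moral and Guionnet (1998) proved an LDP with speed $N$ and a rate made of relative entropies. Moderate deviations are treated by Douc et al. (2005). For the island filter of Vergé et al. (2015), Del Moral et al. (2017) obtained Hoeffding-type inequalities.

For butterfly resampling of individual particles, Heine et al. (2014) proved a central limit theorem at scale $\sqrt{\log N/N}$. Heine et al. (2018) proved $L^r$ bounds of order $\sqrt{S/(mM)}$ for their first filter, and Heine (2023) obtained time-uniform bounds of this order for AIRPF. We know of no earlier LDP for these algorithms.

Some ideas used below come from elsewhere. The Fisher–Rao distance is known to govern the geometry and small-time behaviour of Fleming–Viot diffusions (Schied, 1997; Xiang and Zhang, 2005). Those models are well mixed, whereas the butterfly has a spatial structure, which affects both the speed and the rate. Our proofs follow the general pattern of Kipnis et al. (1989), combining exponential martingales with superexponential estimates. Finding (b) resembles the instability of optimal profiles found in lattice gases by Bodineau and Derrida (2005). Sen (2022) used random communication patterns to stabilise particle filters.

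### 1.2 Augmented resampling

**Assumption A1.** $m=2^S$ and $N=mM$. The integers $M\ge1$ and $T\ge0$ are fixed, and $S\to\infty$.

**Assumption A2.** There is $\delta<\infty$ such that $1\le g_n\le\delta$ for $0\le n\le T$.

Multiplying $g_n$ by a constant changes nothing, so (A2) only bounds likelihood ratios. No mixing condition is needed.

We index the PEs by $x\in H:=\{0,1\}^S$ and call a function on $H$ a *field*. The operator $A_s$ averages a field over the $s$th coordinate. We write $|\nu|$ for the mass of a measure and $\langle\cdot\rangle$ for the average over $H$. The first filter of Heine et al. (2018), their Algorithms 1 and 3, then takes the following form.

> **Algorithm 1.** Set $\nu_{-1,S}(x)=\pi_0$. For $n=0,\dots,T$:
>
> 1. For $x\in H$ and $i\le M$, independently draw $\zeta_n^{x,i}\sim f_n(\xi^{x,i}_{n-1,S},\cdot)$, read as $\pi_0$ if $n=0$. Set
> $$\nu_{n,0}(x)=\frac{|\nu_{n-1,S}(x)|}{M}\sum_{i}g_n(\zeta_n^{x,i})\,\delta_{\zeta_n^{x,i}} .$$
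> 2. For $s=1,\dots,S$, put $V_{n,s}=|A_s\nu_{n,s-1}|$, independently draw $\xi_{n,s}^{x,i}\sim A_s\nu_{n,s-1}(x)/V_{n,s}(x)$, and set
> $$\nu_{n,s}(x)=\frac{V_{n,s}(x)}{M}\sum_i\delta_{\xi^{x,i}_{n,s}} .$$
> 3. Output $\widehat\pi^N_n=N^{-1}\sum_{x,i}\delta_{\xi^{x,i}_{n,S}}$.

With $V_{n,0}:=|\nu_{n,0}|$ we have $V_{n,s}=A_s\cdots A_1V_{n,0}$, so $V_{n,S}$ does not depend on $x$. The factor $|\nu_{n-1,S}|$ in step 1 therefore has no effect on the particles, and $\widehat\pi_n^N$ is $\langle\nu_{n,S}\rangle$ normalised. All masses lie in $[1,\Delta]$, where $\Delta:=\delta^{T+1}$.

In the *relabelled filter*, step 1 uses $\xi_{n-1,S}^{\sigma_n(x),i}$, where the $\sigma_n$ are independent uniform permutations of $H$. This moves no particles. It changes only which PEs are paired.

The rest of the paper is arranged as follows. Section 2 studies a block of consecutive stages. Section 3 contains the LDP, Section 4 examines its rate function, and Section 5 treats AIRPF. Section 6 concludes, and the longer proofs are in the appendices.

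### 1.3 Notations

For $C\subset\{1,\dots,S\}$ let $A_C:=\prod_{s\in C}A_s$. A *$C$-cube* is a subset of $H$ obtained by fixing the coordinates outside $C$. We write $\|\varphi\|$ for the supremum norm, and $\|\cdot\|_1$, $\|\cdot\|_2$ for the usual vector norms. For nonzero finite measures, including nonnegative vectors, define
$$\Gamma_\nu(\psi,\varphi):=|\nu|\,\nu(\psi\varphi)-\nu(\psi)\nu(\varphi),\qquad 
\theta(\nu,\nu'):=\arccos\frac{\int\sqrt{d\nu\,d\nu'}}{\sqrt{|\nu||\nu'|}} .$$
On probability measures $\theta\in[0,\pi/2]$ is a metric, and $2\theta$ is the Fisher–Rao distance. By the Cauchy–Schwarz inequality, passing to a partition cannot increase $\theta$.

The *geodesic* between measures $\gamma^0,\gamma^1$ of equal mass at angle $\theta$ is given, in terms of densities, by
$$\sqrt{\gamma^t}=\frac{\sin((1-t)\theta)\sqrt{\gamma^0}+\sin(t\theta)\sqrt{\gamma^1}}{\sin\theta},$$
and is constant if $\theta=0$. For $0<t<1$ write $\partial_t\gamma^t=\lambda^t\gamma^t$. Differentiation gives
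$$\gamma^t(\lambda^t)=0,\qquad \gamma^t\big((\lambda^t)^2\big)=4\theta^2|\gamma^t|,\qquad \partial_t\lambda^t=-2\theta^2-\tfrac12(\lambda^t)^2. \tag{1}$$
If $\log(d\gamma^1/d\gamma^0)$ is bounded, then $\lambda^t$ is bounded uniformly in $t\in[0,1]$. Finally,
$$a:=\frac{m(M+1)}{S}.$$

## 2 Augmented resampling over a block of stages

Fix a time $n$, omitted from the notation, and a block $C=\{r+1,\dots,r+l\}$ of stages. Let $\mathcal F$ be the history before the block, and put
$$D:=\nu_{r+l}-A_C\nu_r,\qquad q_i:=A_{r+i}\cdots A_{r+1}\nu_r,\qquad \Sigma(\psi,\varphi):=\sum_{i=1}^lA_C\Gamma_{q_i}(\psi,\varphi).$$
The following result holds for every input $\nu_r$. It is the source of the factor $M+1$.

**Proposition 1.** *Assume (A1) and (A2). Given $\mathcal F$, the field $D$ is centred and its restrictions to distinct $C$-cubes are independent. For bounded measurable $\psi,\varphi$ and $x\in H$,*
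$$\Big|(M+1)2^l\operatorname{Cov}\big(A_CD(x)(\psi),D(x)(\varphi)\mid\mathcal F\big)-\Sigma(\psi,\varphi)(x)\Big|\le2\Delta^2\|\psi\|\|\varphi\| .$$

*Proof.* Condition on $\mathcal F$, which makes all masses in the block deterministic, and renumber the stages so that $r=0$. Let $\varepsilon_t:=\nu_t-A_t\nu_{t-1}$. Given the earlier stages, the $\varepsilon_t(x)$ are independent and centred, with covariance form $\Gamma_{A_t\nu_{t-1}(x)}/M$. The first claim follows because $D=\sum_tA_l\cdots A_{t+1}\varepsilon_t$ and no stage links distinct $C$-cubes.

Put $G_t:=A_C\mathbb E\Gamma_{A_t\nu_{t-1}}(\psi,\varphi)$. Since $A_CD=\sum_tA_C\varepsilon_t$,
$$\operatorname{Cov}\big(A_CD(\psi),A_CD(\varphi)\big)=\frac1{M2^l}\sum_{t=1}^lG_t. \tag{2}$$
By induction on $t$, the law of the field $\nu_t$ is invariant under flipping any of the coordinates $1,\dots,t$. We may therefore replace $A_CD(\varphi)$ by $D(\varphi)$ in (2).

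A random measure $\nu$ of deterministic mass satisfies $\Gamma_{\mathbb E\nu}(\psi,\varphi)=\mathbb E\Gamma_\nu(\psi,\varphi)+\operatorname{Cov}(\nu(\psi),\nu(\varphi))$. Apply this to
$$A_i\nu_{i-1}=q_i+\sum_{t<i}A_i\cdots A_{t+1}\varepsilon_t .$$
The terms of the sum are orthogonal, and the $t$th is an average of $2^{i-t}$ conditionally independent variables. Hence
$$A_C\Gamma_{q_i}(\psi,\varphi)=G_i+\frac1M\sum_{t<i}2^{t-i}G_t .$$
Summing over $i$ gives
$$\Sigma(\psi,\varphi)=\frac{M+1}M\sum_tG_t-\frac1M\sum_t2^{t-l}G_t .$$
The claim follows from (2) and $|G_t|\le\Delta^2\|\psi\|\|\varphi\|$. ∎

Now let $\psi=\psi(x)$ be an $\mathcal F$-measurable field of functions that is constant on $C$-cubes and satisfies $\|\psi(x)\|\le L$. Define
$$X:=\langle D(\psi)\rangle,\qquad \Lambda:=a^{-1}\log\mathbb E[e^{aX}\mid\mathcal F]. \tag{3}$$
To *tilt the block by $\psi$* is to change its conditional law by the density $e^{a(X-\Lambda)}$. We write $\mathbb E'$ for the tilted expectation.

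**Lemma 1.** *Assume (A1) and (A2), and let $S\ge(M+1)^24^l$. The $C$-cubes remain conditionally independent after tilting, and*
$$\Lambda=\frac{\langle\Sigma(\psi,\psi)\rangle+O(1)}{2S},\qquad 
\mathbb E'[D(x)(\varphi)\mid\mathcal F]=\frac{\Sigma(\psi,\varphi)(x)+O(\|\varphi\|)}{S}.$$
*The implied constants depend only on $L$ and $\Delta$.*

## 3 Particle filter with augmented resampling

The rate function is the least cost of a *plan*, a deterministic description of how different groups of PEs deviate.

A plan has integer parameters $K\ge1$ and $k\ge0$. Its *labels* are $u=(u_1,\dots,u_K)$ with $u_j\in\{0,1\}^k$. Let $\mathsf E_j$ denote the average over $u_j$, and $\langle\cdot\rangle$ the average over all labels. The plan consists of finite measures $\gamma_{n,j}(u)\ll\widehat\pi_n$, for $0\le n\le T$ and $0\le j\le K$, such that
$$\gamma_{n,0}(u)=\gamma_{n-1,K}(u)Q_n,\qquad |\gamma_{n,j}(u)|=|\mathsf E_j\gamma_{n,j-1}(u)|\quad(1\le j\le K), \tag{4}$$
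where $\gamma_{-1,K}:=\pi_0$. Thus step $j$ averages over $u_j$ and then moves each measure without changing its mass. The *cost* is $\sum_{n=0}^T\operatorname{cost}_n$, where
$$\operatorname{cost}_n:=2K\sum_{j=1}^K\big\langle\theta(\mathsf E_j\gamma_{n,j-1},\gamma_{n,j})^2\big\rangle .$$
The *output* is $\mu=(\mu_0,\dots,\mu_T)$, where $\mu_n$ is $\langle\gamma_{n,K}\rangle$ normalised.

A plan with $K=1$ and $k=0$ is called *homogeneous*. Its output can be any sequence of probability measures $\mu_n\ll\widehat\pi_n$, and its cost is
$$\mathcal J(\mu):=2\sum_{n=0}^T\theta\big(\Psi_n(\mu_{n-1}),\mu_n\big)^2,\qquad \mu_{-1}:=\pi_0 .$$

Fix bounded measurable functions $\varphi_n:\mathbb X\to\mathbb R^d$, and let $Z^N:=(\widehat\pi^N_n(\varphi_n))_{n\le T}$. The *value* of a plan is $(\mu_n(\varphi_n))_{n\le T}$. Define
$$I(z):=\lim_{\epsilon\downarrow0}\ \inf\{\text{cost of a plan whose value is within }\epsilon\text{ of }z\},$$
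and define $J(z)$ in the same way using only homogeneous plans. Both functions have compact level sets, and neither depends on $M$.

**Theorem 1.** *Assume (A1) and (A2).*

*(a) For Algorithm 1, $Z^N$ satisfies the LDP with speed $a=m(M+1)/\log_2m$ and rate function $I$. That is, for every Borel set $E$,*
$$-\inf_{\operatorname{int}E}I\le\liminf_{S\to\infty}\frac1a\log\mathbb P(Z^N\in E)\le\limsup_{S\to\infty}\frac1a\log\mathbb P(Z^N\in E)\le-\inf_{\overline E}I .$$

*(b) For the relabelled filter, the same holds with $J$ in place of $I$.*

The supporting results below are proved in Appendix B.

### 3.1 Preliminary results

Given positive integers $K$ and $\ell$, put $P:=\lfloor S/(K\ell)\rfloor$. For large $S$, divide the stages into consecutive blocks $C_1,\dots,C_{KP}$ of length $\ell$ or $\ell+1$. Group these into $K$ consecutive *windows* $W_1,\dots,W_K$ of $P$ blocks each, so that $\#W_j/S\to1/K$. We set $C_{KP+1}:=C_1$ and $W_{K+1}:=W_1$.

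Let $\bar\nu_{n,b}$ be the field after block $b$, with $\bar\nu_{n,0}=\nu_{n,0}$. Subscripts $n,b$ on the objects of Section 2 refer to this block.

We call a sequence of events *negligible* if their probabilities are at most $e^{-cm}$ for some $c>0$ and all large $S$. Since $a=o(m)$, such events do not affect the LDP.

**Lemma 2.** *Assume (A1) and (A2). Fix $K\ge2$, $\ell\geq 1$, $n\le T$, $j\le K$, a bounded measurable $\varphi$ and $\eta>0$. The following events are negligible:*
$$\sum_{b:\,C_b\subset W_j}\big\langle(A_{W_{j+1}}D_{n,b}(\varphi))^2\big\rangle>\eta,\qquad\quad
\big\langle|A_{W_1}(\nu_{n,0}-\nu_{n-1,S}Q_n)(\varphi)|\big\rangle>\eta .$$
*For the relabelled filter the same holds with $\langle\nu_{n-1,S}\rangle$ in place of $\nu_{n-1,S}$.*

**Lemma 3.** *If $\gamma_{n,0},\dots,\gamma_{n,K}$ are nonzero and satisfy the mass condition in (4), then*
$$2\,\theta\big(\langle\gamma_{n,0}\rangle,\langle\gamma_{n,K}\rangle\big)^2\le\frac{\max_u|\gamma_{n,0}(u)|}{\langle|\gamma_{n,0}|\rangle}\operatorname{cost}_n .$$

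### 3.2 Large deviation bounds

The first proposition says that the filter can follow any plan at the stated cost. The second says that it has no cheaper way to deviate. Both hold for Algorithm 1, and also for the relabelled filter if "plan" is read as "homogeneous plan".

**Proposition 2.** *Assume (A1) and (A2). If a plan has value $z$ and cost $c_*$, then for every $\epsilon>0$,*
$$\liminf_{S\to\infty}a^{-1}\log\mathbb P(\|Z^N-z\|_2<\epsilon)\ge-c_* .$$

**Proposition 3.** *Assume (A1) and (A2). For $c_*>0$, let $\mathcal Z(c_*)$ be the set of values of plans of cost at most $c_*$. For every $\epsilon>0$,*
$$\limsup_{S\to\infty}a^{-1}\log\mathbb P\big(\operatorname{dist}(Z^N,\mathcal Z(c_*))>\epsilon\big)\le-c_* .$$

*Proof of Theorem 1.* Let $z\in\operatorname{int}E$ with $I(z)<\infty$. For every $\eta>0$, some plan has its value in $\operatorname{int}E$ and cost at most $I(z)+\eta$. Proposition 2 then gives the lower bound.

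If $0<c_*<\inf_{\overline E}I$, the closure of $\mathcal Z(c_*)$ is compact and disjoint from $\overline E$. The two sets are therefore a positive distance apart, and Proposition 3 gives the upper bound. The same argument proves (b). ∎

## 4 The rate function

The function $J$ is built from explicit one-step costs. We now compare it with $I$.

**Theorem 2.** *Assume (A2).*

*(a) We have $J/\delta\le I\le J$. If $T=0$, then $I=J$.*

*(b) Let $\mathbb X$ be finite and let each $\widehat\pi_n$ have full support. Take $\varphi_n$ to be the vector of indicators of points, so that $Z^N=(\widehat\pi_n^N)_{n\le T}$. If probability vectors $\mu_0,\dots,\mu_T$ satisfy*
$$\left\|\frac{d\mu_n}{d\Psi_n(\mu_{n-1})}-1\right\|<\frac1{50\delta^2},\qquad 0\le n\le T, \tag{5}$$
*then $I(\mu)=J(\mu)=\mathcal J(\mu)$.*

*(c) For every $\eta>0$ there are a four-state model with a strictly positive transition matrix, test functions with $T=1$, and a point $z$ such that $0<I(z)\le\eta J(z)<\infty$. The constant $\delta$ of this model depends on $\eta$.*

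The case $T=0$ is Sanov's theorem for the butterfly. For $\varphi_0=\mathbb I_B$ it gives the formula in the introduction. Indeed, passing to the partition $\{B,B^c\}$ bounds $\theta$ from below, and rescaling $\widehat\pi_0$ on these two sets attains the bound.

*Proof.* (a) Homogeneous plans are plans, so $I\le J$. In any plan $|\gamma_{n-1,K}(u)|$ is independent of $u$. The ratio in Lemma 3 is therefore at most $\delta$, and it equals one for $n=0$. This gives the remaining claims.

Part (b) is proved in Appendix C.

(c) Let $\beta=2^{-k}\le1/4$ and $\mathbb X=\{0,1\}^2$, with points $\xi=(\xi',\xi'')$. Take
$$\pi_0=\mathrm{Ber}(\beta^2)\otimes\mathrm{Ber}(\tfrac12),\qquad f_1(\xi,\cdot)=\big(\tfrac12\delta_{\xi'}+\tfrac12\mathrm{Ber}(\beta^2)\big)\otimes\mathrm{Ber}(\tfrac12).$$
Let $g_0=1$, $g_1(\xi)=\beta^{-2\xi'}$, $\varphi_0=0$, $\varphi_1(\xi)=\xi''$ and $z=(0,3/4)$. The second coordinate is a fair coin under $\Psi_1(\mu_0)$ for every $\mu_0$. Hence
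$$J(z)=2(\pi/3-\pi/4)^2=\pi^2/72 .$$

We construct a plan with $K=2$. Call a label special if $u_2=0$, so that a fraction $\beta$ of the labels are special. The plan makes two moves, both on special labels only.

1. At $(n,j)=(0,2)$ it moves to $\delta_1\otimes\mathrm{Ber}(\frac12)$. This costs at most $4\beta(\pi/2)^2$. At time 1 each special label then has mass at least $\beta^{-2}/2$, and every other label has mass at most 2. The special labels thus carry at least half of the total mass.
2. At $(n,j)=(1,1)$, where $\mathsf E_1$ has no effect, it replaces the factor $\mathrm{Ber}(\frac12)$ by $\mathrm{Ber}(p)$. Some $p\in[\frac12,1]$ gives the value $z$, and this move costs at most $4\beta(\pi/4)^2$.

Consequently $I(z)\le5\pi^2\beta/4=90\beta J(z)$. Positivity of $I(z)$ follows from (a). ∎

## 5 Augmented island resampling particle filter

In the basic AIRPF (Heine et al., 2018, Algorithms 4–6), each PE first resamples its particles $\zeta\in\mathbb X^M$ multinomially, obtaining $\check\zeta\in\mathbb X^M$. Whole islands then pass through the butterfly, with initial weights $M^{-1}\sum_ig_n(\zeta^i)$.

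This is Algorithm 1 with one particle per PE, applied to an *island model* with states $(\zeta,\check\zeta)$. Its transition mutates $\check\zeta$ and then resamples within the island, and its likelihood is the weight above. Such a reformulation was used for the island filter by Vergé et al. (2015).

The island model satisfies (A2), so Theorem 1 gives an LDP for AIRPF with speed $2m/S$. The rate function now depends on $M$, but the boundedness of $\theta$ limits that dependence.

**Theorem 3.** *Assume (A1) and (A2). Let $B$ be measurable, $n\le T$, and $0<p:=\widehat\pi_n(B)<z<1$. Write*
$$\mathcal R_{m,M}:=-\frac{\log_2m}{m}\log\mathbb P\big(\widehat\pi^N_n(B)>z\big).$$

*(a) For Algorithm 1 there is $c>0$, independent of $M$, such that $\liminf_m\mathcal R_{m,M}\ge c(M+1)$.*

*(b) For AIRPF and every $M$, $\ \limsup_m\mathcal R_{m,M}\le4\arcsin^2\sqrt z<\pi^2$.*

*(c) For AIRPF and $n=0$,*
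$$\lim_{M\to\infty}\liminf_m\mathcal R_{m,M}=\lim_{M\to\infty}\limsup_m\mathcal R_{m,M}=4\arcsin^2\sqrt{\frac{z-p}{1-p}} .$$

*Proof.* We apply Theorem 1 with horizon $n$ and zero test functions at earlier times.

(a) The maps $\Psi_j$ are continuous in total variation, so $\mathcal J(\mu)\to0$ forces $\mu_n(B)\to p$. Hence $I\ge J/\delta$ is bounded away from zero on $\{z_n\ge z\}$.

(b) Let $\widehat{\boldsymbol\pi}_n$ be the filtering distribution of the island model, and let $\boldsymbol\varphi$ be the fraction of the points $\check\zeta^i$ that lie in $B$. By (A2), $\widehat{\boldsymbol\pi}_n$ is equivalent to the law of $(\zeta,\check\zeta)$ at time $n$ in a single bootstrap filter with $M$ particles. In that filter the law of $\zeta^1$ is equivalent to $\widehat\pi_n$. Given $\zeta$, all the $\check\zeta^i$ equal $\zeta^1$ with positive probability. Thus $\widehat{\boldsymbol\pi}_n(\boldsymbol\varphi=1)>0$.

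Consider the homogeneous plan that follows the exact filter before time $n$ and ends at
$$\boldsymbol\mu=(1-s)\widehat{\boldsymbol\pi}_n+s\,\widehat{\boldsymbol\pi}_n(\,\cdot\mid\boldsymbol\varphi=1). \tag{6}$$
Since $\cos\theta(\widehat{\boldsymbol\pi}_n,\boldsymbol\mu)\ge\sqrt{1-s}$, it costs at most $2\arcsin^2\sqrt s$. Also $\boldsymbol\mu(\boldsymbol\varphi)\ge s$. Let $s\downarrow z$, and recall that the speed is $2m/S$.

(c) As $M\to\infty$, the law of large numbers and (A2) give $\boldsymbol\varphi\to p$ in $\widehat{\boldsymbol\pi}_0$-probability. Any $s\in((z-p)/(1-p),1]$ in (6) therefore gives $\boldsymbol\mu(\boldsymbol\varphi)>z$ for large $M$. This proves the upper bound.

Conversely, fix a small $\eta>0$. If $\boldsymbol\mu(\boldsymbol\varphi)\ge z-\eta$, then
$$\boldsymbol\mu(\boldsymbol\varphi>p+\eta)\ge s_\eta:=\frac{z-p-2\eta}{1-p-\eta}.$$
Passing to a two-set partition gives
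$$\theta(\widehat{\boldsymbol\pi}_0,\boldsymbol\mu)\ge\arcsin\sqrt{s_\eta}-\arcsin\sqrt{\widehat{\boldsymbol\pi}_0(\boldsymbol\varphi>p+\eta)} .$$
Since $I=J$ at time zero, letting $M\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 6 Conclusions

The butterfly can make a large error through $S$ small changes, and the cost of such a sequence is measured by the Fisher–Rao metric. This has two consequences for design in the regime studied here. Relabelling the PEs never lowers the rate function and can raise it by a large factor. Enlarging the islands cannot raise the failure exponent of the basic AIRPF above $\pi^2m/\log_2m$.

Our results do not cover $M$ growing with $m$, unbounded likelihood ratios, or the swap-avoiding and adaptive variants of AIRPF. We also have no closed form for $I$ where it differs from $J$.

## References

Bodineau, T. and Derrida, B. (2005) Distribution of current in nonequilibrium diffusive systems and phase transitions. *Phys. Rev. E*, **72**, 066110.

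Del Moral, P. and Guionnet, A. (1998) Large deviations for interacting particle systems: applications to non-linear filtering. *Stochastic Process. Appl.*, **78**, 69–95.

Del Moral, P., Moulines, E., Olsson, J. and Vergé, C. (2017) Convergence properties of weighted particle islands with application to the double bootstrap algorithm. *Stochastic Systems*, **6**, 367–419.

Douc, R., Guillin, A. and Najim, J. (2005) Moderate deviations for particle filtering. *Ann. Appl. Probab.*, **15**, 587–614.

Heine, K. (2023) Augmented island resampling particle filters for particle Markov chain Monte Carlo. arXiv:2312.06484.

Heine, K., Whiteley, N. and Cemgil, A. T. (2018) Parallelising particle filters with butterfly interactions. arXiv:1812.01502.

Heine, K., Whiteley, N., Cemgil, A. T. and Güldaş, H. (2014) Butterfly resampling: asymptotics for particle filters with constrained interactions. arXiv:1411.5876.

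Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Kipnis, C., Olla, S. and Varadhan, S. R. S. (1989) Hydrodynamics and large deviation for simple exclusion processes. *Comm. Pure Appl. Math.*, **42**, 115–137.

Schied, A. (1997) Geometric aspects of Fleming–Viot and Dawson–Watanabe processes. *Ann. Probab.*, **25**, 1160–1179.

Sen, D. (2022) Particle filter efficiency under limited communication. *Biometrika*, **109**, 921–935.

Vergé, C., Dubarry, C., Del Moral, P. and Moulines, E. (2015) On parallel implementation of sequential Monte Carlo methods: the island particle model. *Stat. Comput.*, **25**, 243–260.

Xiang, K.-N. and Zhang, T.-S. (2005) Small time asymptotics for Fleming–Viot processes. *Infin. Dimens. Anal. Quantum Probab. Relat. Top.*, **8**, 605–630.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Put $\tau:=(M+1)2^l/S$, so that $\tau^2\le1/S$. There are $m2^{-l}=a/\tau$ cubes, and $aX$ is the sum over the cubes of $\tau Y$, where $Y=A_CD(\psi)$. The tilting density therefore factorises over the cubes. For bounded centred variables $Y,Y'$,
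$$\log\mathbb Ee^{\tau Y}=\tfrac12\tau^2\mathbb EY^2+O(\tau^3),\qquad \frac{\mathbb E[Y'e^{\tau Y}]}{\mathbb Ee^{\tau Y}}=\tau\,\mathbb E[YY']+O(\tau^2\|Y'\|).$$
Apply these conditionally on $\mathcal F$, with $Y'=D(x)(\varphi)$, and use Proposition 1. ∎

## Appendix B. Proofs for Section 3

**Proof of Lemma 2.** If $\bar Y$ is the mean of $G$ independent centred variables bounded by $L$, then Hoeffding's lemma and Gaussian integration give $\mathbb E\exp(G\bar Y^2/4L^2)\le\sqrt2$. If $m'$ such variables are split into groups of size $G$, it follows that
$$\mathbb E\exp\Big(\frac{m'}{4L^2}\times\text{average of the squared group means}\Big)\le2^{m'/G}. \tag{7}$$

Fix the coordinates of $x$ in $C_b\subset W_j$. Given the past, the remaining $m2^{-\#C_b}$ variables $D_{n,b}(x)(\varphi)$ are independent and centred. Group them into $W_{j+1}$-cubes, which have size $G\ge2^{P\ell}$. Applying (7), and then Jensen's inequality over the fixed coordinates, gives
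$$\mathbb E\big[\exp\big(cm\langle(A_{W_{j+1}}D_{n,b}(\varphi))^2\rangle\big)\mid\mathcal F_{n,b}\big]\le2^{m/G},$$
with $c>0$ independent of $S$. Iterating over at most $S$ blocks gives the bound $2^{Sm/G}=e^{o(m)}$. Markov's inequality proves the first claim.

The second claim also follows from (7), because the variables $(\nu_{n,0}-\nu_{n-1,S}Q_n)(x)(\varphi)$ are conditionally independent and centred.

For the relabelled filter the same argument applies with $\nu_{n-1,S}\circ\sigma_n$. It remains to treat $v\circ\sigma_n$, where $v:=\nu_{n-1,S}Q_n(\varphi)$ is bounded by some $L$. We have
$$\big\langle|A_{W_1}(v\circ\sigma_n)-\langle v\rangle|\big\rangle=\frac2m\max_E\sum_{x\in E}\big(v(\sigma_n(x))-\langle v\rangle\big),$$
where $E$ ranges over the $e^{o(m)}$ unions of $W_1$-cubes. By Hoeffding (1963, Section 6), the sum of $r$ draws without replacement from a population in $[-L,L]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2rL^2)}$. A union bound finishes the proof. ∎

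**Proof of Lemma 3.** Normalise so that $\langle|\gamma_{n,0}|\rangle=1$. Put $w_j=|\gamma_{n,j}|$ and $\theta_j=\theta(\mathsf E_j\gamma_{n,j-1},\gamma_{n,j})$. The Cauchy–Schwarz inequality and the convexity of $t\mapsto\cos\sqrt t$ on $[0,\pi^2/4]$ give
$$\cos\theta\big(\langle\gamma_{n,j-1}\rangle,\langle\gamma_{n,j}\rangle\big)\ge\langle w_j\cos\theta_j\rangle\ge\cos\sqrt{\langle w_j\theta_j^2\rangle}.$$
By the triangle inequality, $\theta(\langle\gamma_{n,0}\rangle,\langle\gamma_{n,K}\rangle)^2\le K\sum_j\langle w_j\theta_j^2\rangle$. Finally, $w_j\le\max_uw_0(u)$. ∎

### Proof of Proposition 2

*Step 1: regular plans.* We may assume that each $\gamma_{n,j}(u)$ has a bounded log-density with respect to $\mathsf E_j\gamma_{n,j-1}(u)$.

To see this, approximate the plan one step at a time. Suppose the approximation of $\mathsf E_j\gamma_{n,j-1}(u)$ is equivalent to $\widehat\pi_n$. Probability measures with a bounded log-density with respect to it are dense, in total variation, among those dominated by $\widehat\pi_n$. Choose one close to the normalised $\gamma_{n,j}(u)$, and give it the mass required by (4). Equivalence to the exact filter is preserved by this choice, by averaging and by $Q_{n+1}$. The cost and value are continuous in total variation, which justifies the assumption.

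Below, $c$ denotes constants independent of $\ell$ and $S$. The symbol $o(1)$ denotes a bound that vanishes as $S\to\infty$ and then $\ell\to\infty$, uniformly over blocks.

*Step 2: the tilt.* Use the $K$ of the plan and take $\ell\ge k$. Give PE $x$ the label whose $j$th entry consists of the first $k$ coordinates of $x$ in $W_j$. For each $n$, $j$ and label, let $\gamma^t$ be the geodesic from $\mathsf E_j\gamma_{n,j-1}$ to $\gamma_{n,j}$, with angle $\theta$ and velocity $\lambda^t$.

We omit the index $n$ where possible. Put $\gamma^*_0=\gamma_{n,0}$. For $b=(j-1)P+i$ with $1\le i\le P$, put
$$\gamma^*_b:=\gamma^{(i-1)/(P-1)},\qquad 
\psi_b:=\begin{cases}0,&i=1,\\ K\lambda^{(i-2)/(P-1)}/|\gamma^0|,&i\ge2.\end{cases}$$
If $i=1$, then $\gamma_b^*=A_{C_b}\gamma^*_{b-1}$. If $i\ge2$, the block contains no label coordinate, so $\gamma^*_{b-1}$ and $\psi_b$ are constant on $C_b$-cubes. In that case (1) gives, for $\|\varphi\|\le1$ and $S$ large in terms of $\ell$,
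$$(\gamma^*_b-\gamma^*_{b-1})(\varphi)=\frac{\#C_b}{S}\Gamma_{\gamma^*_{b-1}}(\psi_b,\varphi)+O(1/S),\qquad \Gamma_{\gamma^*_{b-1}}(\psi_b,\psi_b)=4K^2\theta^2, \tag{8}$$
with an implied constant independent of $\ell$. Let $\mathbb P'$ be the law obtained by tilting every block by its $\psi_b$.

*Step 3: the tilted filter follows the plan.* Put $e_b:=\bar\nu_b-\gamma_b^*$ and
$$\|e\|_*:=\max_x\sup_{\|\varphi\|\le1}\mathbb E'\big[e(x)(\varphi)^2\big]^{1/2}.$$
Averaging operators contract this norm. We claim that for $0\le b\le KP$ and every nonempty initial segment $F$ of $C_{b+1}$,
$$\|A_Fe_b\|_*\le c2^{-\#F/2}+o(1). \tag{9}$$
For $n=b=0$ this holds by independence. Suppose it holds for $b=0$ at time $n$. Write
$$e_b=A_{C_b}e_{b-1}+\eta_b+\varrho_b,$$
where
$$\eta_b:=D_b-\mathbb E'[D_b\mid\mathcal F_b],\qquad \varrho_b:=\mathbb E'[D_b\mid\mathcal F_b]-(\gamma_b^*-A_{C_b}\gamma^*_{b-1}).$$
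In the first block of each window, $\varrho_b=0$. In the other blocks, $\Gamma_\nu(\psi_b,\varphi)$ is a Lipschitz function of the $\nu$-integrals of $1,\psi_b,\varphi$ and $\psi_b\varphi$. Lemma 1 and (8) therefore give
$$\|\varrho_b\|_*\le\frac cS\Big(1+\sum_F\|A_Fe_{b-1}\|_*\Big), \tag{10}$$
where $F$ runs over the nonempty initial segments of $C_b$.

Now unroll the recursion and apply $A_F$. For $b\ge1$, the contribution of $e_0$ is at most $\|A_{C_1}e_0\|_*=o(1)$. The noise $\eta_{b'}$ is averaged over at least $\#F+\ell(b-b')$ coordinates outside $C_{b'}$. The one exception is $(b,b')=(KP,1)$, where there are at least $\ell(KP-1)$ such coordinates. By conditional independence of the cubes, averaging over $r$ such coordinates leaves a norm of at most $c2^{-r/2}$. With $r_b:=\sum_{b'\le b}\|\varrho_{b'}\|_*$, we obtain
$$\|A_Fe_b\|_*\le c2^{-\#F/2}+o(1)+r_b .$$
Substituting into (10) gives
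$$r_b\le r_{b-1}+\frac{c\ell}S\big(\ell^{-1}+o(1)+r_{b-1}\big).$$
There are at most $S/\ell$ blocks, so Gronwall's inequality gives $r_b=o(1)$. This proves (9) at time $n$. Taking $b=KP$ and $F=C_1$ also shows that $\|\langle e_{KP}\rangle\|_*=o(1)$.

The initial error at time $n+1$ is $e_{KP}Q_{n+1}$ plus conditionally independent centred noise, so the induction continues.

For the relabelled filter and a homogeneous plan, $e_{KP}$ is replaced here by $e_{KP}\circ\sigma_{n+1}$. Its average over an $F$-cube is the mean of $2^{\#F}$ draws without replacement. This is within $c2^{-\#F/2}$ of $\langle e_{KP}\rangle$ in $\|\cdot\|_*$, so the induction again continues. In both cases $Z^N\to z$ in $\mathbb P'$-probability in the iterated limit.

*Step 4: the likelihood ratio.* We have $a^{-1}\log(d\mathbb P'/d\mathbb P)=\sum_{n,b}(X_b-\Lambda_b)$. The martingale $\sum_{n,b}(X_b-\mathbb E'[X_b\mid\mathcal F_b])$ has variance $O(S2^\ell/m)$. By Lemma 1, (9) and (8), the following holds in $L^2(\mathbb P')$:
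$$\sum_{n,b}(X_b-\Lambda_b)=\sum_{n,b}\frac{\langle\Sigma_b(\psi_b,\psi_b)\rangle}{2S}+o(1)
=\sum_{n,b}\frac{\#C_b}{2S}\big\langle\Gamma_{\gamma^*_{b-1}}(\psi_b,\psi_b)\big\rangle+o(1)=c_*+o(1).$$
Fix $\eta>0$ and then a sufficiently large $\ell$. For all large $S$, with $\mathbb P'$-probability at least $1/2$, we have both $\|Z^N-z\|_2<\epsilon$ and $d\mathbb P'/d\mathbb P\le e^{a(c_*+\eta)}$. Hence $\mathbb P(\|Z^N-z\|_2<\epsilon)\ge\frac12e^{-a(c_*+\eta)}$. ∎

### Proof of Proposition 3

We assign an action to a coarse version of the realised filter, bound the tail of this action, and then build a plan that stays near the coarse path. Fix $c'\in(0,c_*)$. The parameters are chosen in the order $\alpha$ small, $R$ large, $K$ large, $\ell$ large, and then $S\to\infty$.

*Step 1: partitions.* Choose finite measurable partitions $\mathcal P_T,\dots,\mathcal P_0$, in this order, with the following property. On each cell of $\mathcal P_n$, the vector $\varphi_n$ and, if $n<T$, the vector $(Q_{n+1}(\cdot,B))_{B\in\mathcal P_{n+1}}$ oscillate by at most $\alpha$ in $\|\cdot\|_1$.

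As each partition is chosen, merge its $\widehat\pi_n$-null cells into a cell of positive measure. The oscillation bounds then hold outside a $\widehat\pi_n$-null set. No plan charges such a set and, by induction on $n$, almost surely no particle lies in it.

For a measure $\nu$ at time $n$, define
$$\nu^\circ:=(\nu(B))_{B\in\mathcal P_n},\qquad [\nu]:=(\nu(\chi_B))_{B\in\mathcal P_n},\qquad \chi_B:=(1-\alpha)\mathbb I_B+\frac{\alpha}{\#\mathcal P_n}.$$
Note that $\sum_B\chi_B=1$. If $\gamma$ and $\nu$ have mass at most $\Delta$ and do not charge the null set, then
$$\|(\gamma Q_{n+1})^\circ-[\nu Q_{n+1}]\|_1+\|\gamma(\varphi_n)-\nu(\varphi_n)\|_1\le c_0\big(\|\gamma^\circ-[\nu]\|_1+\alpha\big). \tag{11}$$
Here the first term is omitted for $n=T$, and $c_0$ depends only on $\delta$, $T$ and the test functions.

*Step 2: the action.* Define
$$Y_{n,j}:=[A_{W_{j+1}}\bar\nu_{n,jP}]\quad(0\le j\le K),\qquad Y^-_{n,j}:=A_{W_{j+1}}Y_{n,j-1}\quad(1\le j\le K).$$
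Let $s_j$ be the last stage of $W_j$, with $s_0:=0$ and $s_{K+1}:=S$. For $j\ge1$, both $Y_{n,j}$ and $Y^-_{n,j}$ have mass $V:=V_{n,s_{j+1}}$. Taking square roots coordinatewise, put
$$d_{n,j}:=2\Big(\sqrt{Y_{n,j}/V}-\sqrt{Y^-_{n,j}/V}\Big),\qquad \mathcal H:=\sum_{n=0}^T\sum_{j=1}^K\big\langle h(\|d_{n,j}\|_2)\big\rangle,$$
where $h(t):=\max_{0\le r\le R}(rt-r^2/2K)$. Thus $h(t)=Kt^2/2$ for $t\le R/K$, and $h(t)\ge Rt/2$ otherwise. We shall show that
$$\limsup_{S\to\infty}a^{-1}\log\mathbb P(\mathcal H>c')\le-c'+c\,(K^{-1/2}+\ell^{-1}). \tag{12}$$
Here and in Step 3, constants may depend on $\alpha$, the partitions and $R$, but not on $K$, $\ell$ or $S$.

*Step 3: proof of (12).* Consider families $\kappa=(\kappa_{n,j})$ of deterministic fields with two properties. The field $\kappa_{n,j}$ does not depend on the coordinates in $W_{j+1}$, and it takes values in a fixed finite $K^{-2}$-net of the ball of radius $R$ in $\mathbb R^{\mathcal P_n}$. For fixed $K$ and $\ell$ there are $e^{o(a)}$ such families, because $m2^{-P\ell}=o(a)$. Since $d_{n,j}$ does not depend on the coordinates in $W_{j+1}$ either,
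$$\mathcal H\le\max_\kappa\sum_{n,j}\Big\langle\kappa_{n,j}\cdot d_{n,j}-\frac{\|\kappa_{n,j}\|_2^2}{2K}\Big\rangle+\frac cK. \tag{13}$$

Fix $\kappa$, $n$ and $j$, and omit the last two indices. For $(j-1)P\le b\le jP$, let $\Pi_b$ average over $W_{j+1}$ and over the blocks of $W_j$ after block $b$. Put $U_b:=[\Pi_b\bar\nu_b]$. This sequence runs from $Y^-$ to $Y$, has constant mass $V$, and has coordinates at least $\alpha/\#\mathcal P_n$. Its increments are $U_b-U_{b-1}=[\Pi_bD_b]$.

Let $\Xi:=\sum_b\langle\|U_b-U_{b-1}\|_2^2\rangle$, which does not depend on $\kappa$. By Lemma 2, the event $\{\Xi>\eta\}$ is negligible for every $\eta>0$. Taylor's formula gives
$$\langle\kappa\cdot d\rangle=\sum_b\Big\langle\kappa\cdot\frac{U_b-U_{b-1}}{\sqrt{VU_{b-1}}}\Big\rangle+O(\Xi).$$
The fraction is $\Pi_b$-invariant, so we may replace $\kappa$ by $\Pi_b\kappa$. The $\Pi_b$ are nested orthogonal projections, and hence $\sum_b\langle\|(\Pi_b-\Pi_{b-1})\kappa\|_2^2\rangle\le R^2$. Replacing $\Pi_b\kappa$ by $\Pi_{b-1}\kappa$ therefore costs $O(\sqrt\Xi)$. In the notation (3) we obtain
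$$\langle\kappa\cdot d\rangle=\sum_bX_b+O(\Xi+\sqrt\Xi),\qquad \psi_b:=\sum_B\frac{(\Pi_{b-1}\kappa)_B}{\sqrt{VU_{b-1,B}}}\,\chi_B. \tag{14}$$
The field $\psi_b$ is $\mathcal F_b$-measurable and bounded by $c$. It is $\Pi_{b-1}$-invariant, and so constant on $C_b$-cubes.

We next bound $\Lambda_b$. For each field $q_i$ of block $b$,
$$\Gamma_{q_i}(\psi_b,\psi_b)\le Vq_i(\psi_b^2)+c\big||q_i|-V\big| .$$
Invariance under $\Pi_{b-1}$, followed by Jensen's inequality with weights $\chi_B$, gives
$$\langle Vq_i(\psi_b^2)\rangle=\big\langle V(\Pi_{b-1}\bar\nu_{b-1})(\psi_b^2)\big\rangle\le\langle\|\Pi_{b-1}\kappa\|_2^2\rangle\le\langle\|\kappa\|_2^2\rangle .$$
Also $|q_i|=V_{n,s}$ for the corresponding stage $s\in W_j$. The $V_{n,s}$ are nested projections of $V_{n,0}$, so
$$\langle(V_{n,s}-V)^2\rangle\le\langle V_{n,s_{j-1}}^2\rangle-\langle V_{n,s_{j+1}}^2\rangle .$$
The right side sums over $j$ to at most $2\Delta^2$. The average of $\langle|V_{n,s}-V|\rangle$ over all stages is therefore $O(K^{-1/2})$. For large $S$, Lemma 1 now yields
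$$\sum_{n,b}\Lambda_{n,b}\le\sum_{n,j}\frac{\langle\|\kappa_{n,j}\|_2^2\rangle}{2K}+c\,(K^{-1/2}+\ell^{-1}). \tag{15}$$
Take $\eta$ small in terms of $K$. By (13)–(15), outside a negligible event,
$$\mathcal H\le\max_\kappa\sum_{n,b}(X_{n,b}-\Lambda_{n,b})+c\,(K^{-1/2}+\ell^{-1}).$$
For each $\kappa$, the variable $\exp\{a\sum_{n,b}(X_{n,b}-\Lambda_{n,b})\}$ has mean one. Markov's inequality and a union bound prove (12).

*Step 4: construction of a plan.* Take a realisation with $\mathcal H\le c'$. By Lemma 2 we may also assume that, for every $n$,
$$\big\langle\|[A_{W_1}(\nu_{n,0}-\nu_{n-1,S}Q_n)]\|_1\big\rangle\le\alpha. \tag{16}$$
Let the $j$th entry of the label consist of the coordinates of $x$ in $W_{j+1}$, padded with unused bits to a common length. Then $\mathsf E_j=A_{W_{j+1}}$. Define $\gamma_{n,0}$ by (4).

Suppose $\gamma^-:=\mathsf E_j\gamma_{n,j-1}$ has been constructed. At each label put
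$$G^-:=(\gamma^-)^\circ,\qquad \vartheta:=\theta(Y^-_{n,j},Y_{n,j})=2\arcsin(\|d_{n,j}\|_2/4).$$
Call the label *slow* if $\|d_{n,j}\|_2\le R/K$, and *fast* otherwise.

- At a slow label, obtain $G$ by moving $G^-$ at constant mass along the geodesic towards the normalisation of $Y_{n,j}$. Move through the angle $\vartheta$, or stop on arrival if that comes first.
- At a fast label, put $G:=G^-$.

Set $\gamma_{n,j}:=\sum_BG_B\,\gamma^-(\cdot\mid B)$, using $\widehat\pi_n(\cdot\mid B)$ when $\gamma^-(B)=0$. This defines a plan, and $\theta(\gamma^-,\gamma_{n,j})=\theta(G^-,G)$. Only slow labels contribute to the cost. The cost is therefore at most $(1+O(R^2/K^2))\mathcal H$, which is at most $c_*$ for large $K$.

It remains to compare the value of the plan with $Z^N$. By the triangle inequality,
$$\theta(G,Y_{n,j})\le\theta(G^-,Y^-_{n,j})+\vartheta\,\mathbb I[\text{fast}],$$
and at a fast label $\vartheta\le\|d_{n,j}\|_2\le2h(\|d_{n,j}\|_2)/R$. Let
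$$\mathcal E_{n,j}:=\Big\langle\big\|\sqrt{\gamma_{n,j}^\circ}-\sqrt{Y_{n,j}}\big\|_2^2\Big\rangle .$$
The function $\|\sqrt G-\sqrt Y\|_2^2=|G|+|Y|-2\sqrt{|G||Y|}\cos\theta(G,Y)$ is jointly convex. Applying $\mathsf E_j$ to both arguments cannot increase its average, and the subsequent move increases it by at most $2\Delta\vartheta\,\mathbb I[\text{fast}]$. Summing over $j$ gives
$$\mathcal E_{n,K}\le\mathcal E_{n,0}+4\Delta c_*/R .$$

We also have $\|\sqrt G-\sqrt Y\|_2^2\le\|G-Y\|_1\le2\sqrt\Delta\,\|\sqrt G-\sqrt Y\|_2$. Together with (11) and (16), this gives
$$\mathcal E_{0,0}\le c_1\alpha,\qquad \mathcal E_{n+1,0}\le c_1\big(\sqrt{\mathcal E_{n,K}}+\alpha\big),\qquad \|\mu_n(\varphi_n)-\widehat\pi_n^N(\varphi_n)\|_2\le c_1\big(\sqrt{\mathcal E_{n,K}}+\alpha\big).$$
The constant $c_1$ depends only on $\delta$, $T$ and the test functions. For $\alpha$ small and $R$ large, chosen independently of $K$, $\ell$ and $S$, the value of the plan is thus within $\epsilon$ of $Z^N$.

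Up to a negligible event, $\operatorname{dist}(Z^N,\mathcal Z(c_*))>\epsilon$ therefore implies $\mathcal H>c'$. Apply (12), let $K,\ell\to\infty$, and then let $c'\uparrow c_*$.

For the relabelled filter, Steps 1–3 are unchanged and (16) holds with $\langle\nu_{n-1,S}\rangle$. In Step 4, start time $n$ from $\gamma_{n,0}:=\langle\gamma_{n-1,K}\rangle Q_n$. The same cost and error bounds hold. The initial masses are now independent of the label, so Lemma 3 gives $\mathcal J(\mu)\le c_*$. The homogeneous plan with output $\mu$ then has the required cost and value. ∎

## Appendix C. Proofs for Section 4

**Proof of Theorem 2(b).** Under the full support assumption, (5) defines a relatively open set, and $\mathcal J$ is continuous. It therefore suffices to show that every plan whose output $\mu$ satisfies (5) costs at least $\mathcal J(\mu)$.

*Step 1: the homogeneous path.* Fix $n$. Let $\rho_t$ be the geodesic from $\Psi_n(\mu_{n-1})$ to $\mu_n$, with angle $\theta_n$ and velocity $\lambda_t$. We first show that
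$$\|\lambda_t\|\le\epsilon:=\frac1{6\delta^2}. \tag{17}$$
This is clear if $\theta_n=0$. Otherwise write $\sqrt{\rho_t/\rho_0}=p_t+q_ty$, where $y=\sqrt{\rho_1/\rho_0}$ and $p_t,q_t$ are the sine coefficients of Section 1.3. They satisfy $p_t+q_t\ge1$ and $p_tq_t'-p_t'q_t=\theta_n/\sin\theta_n\le\pi/2$. By (5), $\|y-1\|\le\beta:=1/(50\delta^2)$. Hence
$$|\lambda_t(\xi)-\lambda_t(\xi')|=\frac{2(p_tq_t'-p_t'q_t)\,|y(\xi)-y(\xi')|}{(p_t+q_ty(\xi))(p_t+q_ty(\xi'))}\le\frac{2\pi\beta}{(1-\beta)^2}\le\epsilon .$$
Since $\rho_t(\lambda_t)=0$, this proves (17).

*Step 2: an identity for the excess cost.* Normalise the measures of the plan at time $n$ to have average mass one. Interpolate them by a path $\gamma_t$, $0\le t\le1$, starting at $\gamma_{n,0}$. At time $(j-1)/K$ the path jumps by applying $\mathsf E_j$. It then follows the geodesic that reaches $\gamma_{n,j}$ at time $j/K$.

Put $w_t:=|\gamma_t|\le\delta$, and between jumps write $\partial_t\gamma_t=v_t\gamma_t$. By (1),
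$$\operatorname{cost}_n=\frac12\int_0^1\big\langle\gamma_t(v_t^2)/w_t\big\rangle\,dt .$$
The function $t\mapsto\langle\gamma_t\rangle(\lambda_t)$ has no jumps and vanishes at $t=0$ and $t=1$. Integrating its derivative and using (1) gives
$$2\theta_n^2=\int_0^1\big\langle\gamma_t(v_t\lambda_t)-\tfrac12\gamma_t(\lambda_t^2)\big\rangle\,dt .$$
Subtracting and completing the square, we obtain
$$\operatorname{cost}_n-2\theta_n^2=\frac12\Omega_n-\frac12\int_0^1\big\langle(w_t-1)\gamma_t(\lambda_t^2)\big\rangle\,dt,\qquad 
\Omega_n:=\int_0^1\Big\langle\frac{\gamma_t((v_t-w_t\lambda_t)^2)}{w_t}\Big\rangle dt .$$

Let $e_t:=\gamma_t-\rho_t$, $\|e\|_\dagger:=\langle\|e\|_1^2\rangle^{1/2}$ and $r_n:=\sup_t\|e_t\|_\dagger$. Since $\langle w_t-1\rangle=0$, we may replace $\gamma_t(\lambda_t^2)$ by $e_t(\lambda_t^2)$ in the identity. Using $|w_t-1|\le\|e_t\|_1$ and (17), we get
$$\operatorname{cost}_n-2\theta_n^2\ge\tfrac12\big(\Omega_n-\epsilon^2r_n^2\big). \tag{18}$$

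*Step 3: the cost of unequal weights.* Between jumps,
$$\partial_te_t=(v_t-w_t\lambda_t)\gamma_t+(w_t-1)\lambda_t\gamma_t+\lambda_te_t .$$
By the Cauchy–Schwarz inequality,
$$\int_0^1\|\partial_te_t\|_\dagger\,dt\le b_n:=\delta\sqrt{\Omega_n}+2\delta\epsilon r_n .$$
The jumps apply the contractions $\mathsf E_j$ to $e_t$, and their product annihilates $e_0$. Therefore $r_n\le\|e_0\|_\dagger+b_n$ and $\|e_1\|_\dagger\le b_n$.

The initial discrepancy at time $n+1$ is $e_1Q_{n+1}/|\mu_nQ_{n+1}|$, whose norm is at most $\delta b_n$. At time zero the initial discrepancy vanishes. Thus $r_n\le\delta b_{n-1}+b_n$, with $b_{-1}:=0$. Taking Euclidean norms over $n$ gives
$$\|r\|_2\le2\delta\|b\|_2\le2\delta^2\Big(\sum_n\Omega_n\Big)^{1/2}+4\delta^2\epsilon\|r\|_2 .$$
Since $\epsilon=1/(6\delta^2)$, this implies $\epsilon^2\sum_nr_n^2\le\sum_n\Omega_n$. Summing (18) over $n$ shows that the plan costs at least $\mathcal J(\mu)$. ∎
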